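# Linear Programming over Combinatorial Polyhedra with Real Data in Quasi-Polynomial Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Ellipsoid algorithm solves linear programs whose constraints are available only through an oracle, but its number of steps grows with the length of the numbers in the data. The recent strongly polynomial algorithms for Linear Programming have no such dependence, but they need the constraints to be listed. We consider programs with $n$ variables and $m$ constraints of the form $F(\mathbf g)\in P$. The objective and the affine maps $F$ have arbitrary real coefficients. Each $P\subset R^N$ is a polyhedron, given by an optimization oracle, whose inequalities have $\varphi$-bit integer coefficients and arbitrary real right-hand sides. We give a randomized algorithm that solves such programs exactly, using an expected $m^{O(1)}(n+N+\varphi)^{O(\log (n+2))}$ arithmetic operations and oracle calls.

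It follows that a linear function can be minimized over a polytope in $R^N$ with $\varphi$-bit vertices and an optimization oracle, subject to $k$ real side constraints, in an expected $(k+N+\varphi)^{O(\log(k+2))}$ operations. The data-independent bounds given by parametric search are exponential in $k$. It also follows that structured perceptrons with a maximization oracle can be learned, under random sign noise and by a hypothesis of the same form, in quasi-polynomially many operations regardless of the length of the examples.

## 1. Introduction

Many linear programs are too large to write down. Examples are programs over the matching polytope, programs over submodular polyhedra, and the training problem for a perceptron whose labels are combinatorial objects [7]. The standard tool for them is the Ellipsoid algorithm, which sees the constraints only through an oracle [12].

Cohen [5] used this tool to learn noisy perceptrons. She ran it on a non-explicit system of inequalities, and refuted each unsatisfactory vector with a *witness*, a valid inequality that the vector violates. The running time depends on the number of bits in the examples. She observed that a strongly polynomial algorithm for her problem would give one for Linear Programming, which then seemed out of reach.

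That obstacle is gone. In 2026, OpenAI gave a strongly polynomial algorithm for Linear Programming (see [23] for this attribution and for an explicit bound). For ordinary perceptrons one can now remove the noise with the improper learner of Diakonikolas, Tzamos, and Kane [9] and then solve an explicit program. The question remains for the method that Cohen used: can a *non-explicit* program be solved in a number of operations that does not depend on the data? Rewriting the program in explicit form is not an option in general, since the matching polytope has no extended formulation of quasi-polynomial size [21]. Some restriction is also necessary. Dadush, Végh, and Zambelli [8] show that, for an arbitrary separation oracle, no deterministic algorithm can bound its number of calls by a function of the dimension.

We impose the restriction only on the *normals* of the polyhedra that are given by oracles. Call a polyhedron $\varphi$-*combinatorial* if it is defined by inequalities with $\varphi$-bit integer coefficients and arbitrary real right-hand sides. We consider the program

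$$\text{minimize } \mathbf c\cdot\mathbf g\quad\text{subject to}\quad A\mathbf g\le\mathbf b,\qquad F_i(\mathbf g)\in P_i\quad(i=1,\dots,m).\tag{1}$$

Here $\mathbf g\in R^n$, the matrix $A$ has at most $m$ rows, and each $P_i\subset R^N$ is a nonempty $\varphi$-combinatorial polyhedron given by an optimization oracle. The entries of $A$, $\mathbf b$, $\mathbf c$ and of the affine maps $F_i$ are arbitrary reals. In terms of $\mathbf g$, the program may therefore have exponentially many inequalities with real coefficients.

Our main result is a randomized algorithm that always solves (1) exactly and uses an expected

$$m^{O(1)}\,(n+N+\varphi)^{O(\log(n+2))}$$

arithmetic operations and oracle calls. The bound is quasi-polynomial and independent of the real data. We do not obtain a polynomial bound.

The closest earlier results allow less real data. Frank and Tardos [11] showed that over a rational polyhedron the dependence on the *objective* can be removed. The bounds of [8] are also independent of the objective, and depend on a condition number of the constraints. Cohen and Megiddo [6] and Norton, Plotkin, and Tardos [20] used multidimensional parametric search to handle a *fixed* number $k$ of additional real constraints or variables, at a cost exponential in $k$. Their methods are deterministic. Where we assume bounded normals, they assume that the oracle is an algorithm that performs only linear operations and comparisons on its input. For rational polytopes, our result gives a bound whose exponent is $O(\log k)$. We know of no earlier quasi-polynomial bound independent of the data, even for the matching polytope with as many real side constraints as edges.

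Our algorithm is a reduction to explicit Linear Programming. A cutting plane method shrinks a region that contains the solution, and with real data that region can be arbitrarily thin. We shrink the set of witnesses. The witnesses against a vector form a convex cone, and the vector is feasible once this cone contains no short integer point. Sampling witnesses and solving an explicit program reduces the volume of the cone by a polynomial factor. A recursion based on Radon points squares this factor at each level, until the short integer witnesses lose a dimension. A second recursion of the same kind doubles, at each level, the number of dimensions lost. Both recursions have logarithmic depth.

Section 2 states the main theorem and outlines the algorithm. Section 3 shows how to remove one dimension, and Section 4 how to remove all of them. Section 5 contains the applications. Section 6 relates our techniques to earlier ones, and Section 7 lists open problems.

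## 2. Preliminaries and Outline

An *operation* is an addition, subtraction, multiplication, division, or comparison of real numbers, a toss of a fair coin, or an oracle call. We count operations only, and do not claim that intermediate numbers have polynomial length. Logarithms are to base 2, and $x_+=\max\{x,0\}$. Throughout,

$$S=n+N+\varphi,\qquad q=n+2,\qquad K=\binom q2 .$$

### 2.1. The Problem

**Definition 2.1** Let $\varphi\ge1$ be an integer. A nonempty polyhedron $P\subset R^N$ is $\varphi$-*combinatorial* if it is defined by inequalities $\mathbf a\cdot\mathbf z\le\beta_{\mathbf a}$ with $\mathbf a\in Z^N$, $\|\mathbf a\|_\infty\le2^\varphi$, and $\beta_{\mathbf a}\in R$. An *optimization oracle* for $P$ receives a rational vector $\mathbf a$. It returns either a point of $P$ that maximizes $\mathbf a\cdot\mathbf z$, or a recession direction $\mathbf v$ of $P$ with $\mathbf a\cdot\mathbf v>0$.

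Let $\sigma_i(\mathbf a)=\sup_{\mathbf z\in P_i}\mathbf a\cdot\mathbf z$. A *relaxation* of (1) is an explicit program with the same objective, whose constraints are $A\mathbf g\le\mathbf b$ and finitely many inequalities

$$\mathbf a\cdot F_i(\mathbf g)\le\sigma_i(\mathbf a),\qquad\text{where }\sigma_i(\mathbf a)<\infty.\tag{2}$$

**Theorem 2.2** *Suppose that $P_1,\dots,P_m$ are $\varphi$-combinatorial, for a known $\varphi$, and are given by optimization oracles. There is a randomized algorithm that finds an optimal solution of (1), or correctly reports that (1) is infeasible or unbounded. Its expected number of operations is $m^{O(1)}S^{O(\log q)}$, and its oracle queries have $S^{O(1)}$ bits. With an optimal solution it returns a relaxation of the same optimal value, and with a report of infeasibility it returns an infeasible relaxation.*

Until Subsection 4.3 we assume that

$$A\mathbf d\le\mathbf 0\quad\text{implies}\quad\mathbf c\cdot\mathbf d\ge0.\tag{3}$$

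Then every feasible relaxation has an optimal solution. Whenever the algorithm meets an infeasible relaxation, it stops and reports that (1) is infeasible. We do not repeat this alternative in the statements below.

### 2.2. Known Algorithms

**Proposition 2.3** [Explicit programs; 23, Theorem 1] *An explicit linear program with real data can be solved exactly in a number of operations polynomial in its numbers of variables and constraints.*

A *separation oracle* for a convex set $W\subset R^r$ receives a rational $\mathbf u$. It either confirms that $\mathbf u\in W$, or reports that $\mathbf u\notin W$ and returns a real $\mathbf w\ne\mathbf 0$ with $\mathbf w\cdot\mathbf u\le\mathbf w\cdot\mathbf u'$ for all $\mathbf u'\in W$. The set may be empty and need not be closed. Normalizing $\mathbf w$ and extracting its leading bits by comparisons gives a weak separation oracle in the sense of [12].

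**Proposition 2.4** [Rounding and sampling] *Let $W\subset[-R,R]^r$ be convex and given by a separation oracle, and let $\tau,\alpha,\eta\in(0,1)$ be rational.*

1. *In $\mathrm{poly}(r,\log R,\log\tau^{-1})$ operations we can find a rational ellipsoid $E\supset W$ such that either $\mathrm{vol}(E)\le\tau$, or $W$ contains $E$ shrunk about its center by the factor $(r+1)^{-3}$.*
2. *In the second case, with a number of operations that is also polynomial in $\alpha^{-1}$ and $\log\eta^{-1}$, we can generate a random rational point $\hat{\mathbf u}$ with the following property. It can be coupled with a uniform point $\mathbf u\in W$ so that $\|\hat{\mathbf u}-\mathbf u\|_\infty\le\eta$ with probability at least $1-\alpha/2$.*

*All queries and outputs have polynomial length.*

Part 1 is the shallow-cut Ellipsoid method [12, Sections 3.3 and 4.6]. Part 2 is nearly uniform sampling from a rounded convex body [10, 18], with the sample truncated to finite precision.

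We also use the $\epsilon$-net theorem [2, 13]. For a family of sets of VC dimension $d$, a sample of size $O(\epsilon^{-1}(d\log(2/\epsilon)+\log\delta^{-1}))$ meets every set of probability above $\epsilon$, except with probability $\delta$.

**Proposition 2.5** [Trimming] *Suppose we are given a basis of an integer lattice of rank $r$, a norm defined by a rational positive definite form, and a rational $\rho>0$. In polynomial time we can find linearly independent lattice vectors $\mathbf d_1,\dots,\mathbf d_{r'}$, each of norm at most $2^{(r-1)/2}\rho$, whose integer combinations include every lattice vector of norm at most $\rho$.*

**Proof:** Compute a reduced basis $\mathbf d_1,\dots,\mathbf d_r$ [16]. Its Gram–Schmidt vectors satisfy $\|\mathbf d_l\|\le2^{(j-1)/2}\|\mathbf d_j^*\|$ for $l\le j$. Let $r'$ be the last index with $\|\mathbf d_{r'}^*\|\le\rho$, or $0$ if there is none. A lattice vector whose last nonzero coefficient is that of $\mathbf d_j$ has norm at least $\|\mathbf d_j^*\|$. So if its norm is at most $\rho$, then $j\le r'$. ∎

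### 2.3. Witnesses and Blocks

**Definition 2.6** A vector $\mathbf a\in R^N$ is a *witness* against $\mathbf g$, for constraint $i$, if $\mathbf a\cdot F_i(\mathbf g)>\sigma_i(\mathbf a)$. The *blocks* of constraint $i$ are defined inductively. The space $R^N$ is a block, and if $C$ is a block and $\mathbf g\in R^n$, then so is

$$C[\mathbf g]=\{\mathbf a\in C\mid \mathbf a\text{ is a witness against }\mathbf g\}.$$

A block is stored as the index $i$ and the list of points that define it. We omit the index when the block is clear. Since $\sigma$ is convex and positively homogeneous, every block is closed under addition and under multiplication by positive scalars. The zero vector is never a witness.

**Proposition 2.7** *Let $C$ be a block defined by $l$ points, and let $B$ be an integer $N\times r$ matrix, $1\le r\le N$. The set $\{\mathbf u\mid B\mathbf u\in C\}$ has a separation oracle that uses $\mathrm{poly}(S,l)$ operations.*

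**Proof:** The case $l=0$ is trivial. Otherwise, call the optimization oracle with $\mathbf a=B\mathbf u$.

If it returns a direction $\mathbf v$, then $\mathbf a\notin C$. Put $\mathbf w=-\mathbf v$. Every $\mathbf a'\in C$ has $\sigma(\mathbf a')<\infty$, so $\mathbf w\cdot\mathbf a<0\le\mathbf w\cdot\mathbf a'$.

If it returns a maximizer $\mathbf z$, then $\mathbf a\in C$ exactly when $\mathbf a\cdot(F(\mathbf g)-\mathbf z)>0$ for each defining point $\mathbf g$. If this fails for some $\mathbf g$, put $\mathbf w=F(\mathbf g)-\mathbf z$. Every $\mathbf a'\in C$ has $\mathbf a'\cdot F(\mathbf g)>\sigma(\mathbf a')\ge\mathbf a'\cdot\mathbf z$, so $\mathbf w\cdot\mathbf a\le0<\mathbf w\cdot\mathbf a'$.

In both cases return $B^T\mathbf w$. Since the separation is strict, $B^T\mathbf w=\mathbf 0$ only if the set is empty, and then any nonzero vector will do. ∎

The next proposition is the step that both recursions share.

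**Proposition 2.8** *Given $\mathbf g_1,\dots,\mathbf g_q\in R^n$, we can compute in $O(n^3)$ operations a convex combination $\mathbf g$ of them, their Radon point, such that for every block $C$,*

$$C[\mathbf g]\subset\bigcup_{s<t}C[\mathbf g_s][\mathbf g_t].\tag{4}$$

**Proof:** Since $q=n+2$, there is a nonzero $\mu\in R^q$ with $\sum_t\mu_t=0$ and $\sum_t\mu_t\mathbf g_t=\mathbf 0$. Scale it so that its positive entries sum to 1, and put

$$\mathbf g=\sum_{\mu_t>0}\mu_t\mathbf g_t=\sum_{\mu_t<0}|\mu_t|\mathbf g_t.$$

An affine inequality that fails at $\mathbf g$ fails at some point in each of these two disjoint groups. ∎

### 2.4. Sketch of the algorithm

A *candidate* is a convex combination of optimal solutions of relaxations that the algorithm has solved. A candidate satisfies $A\mathbf g\le\mathbf b$, and its objective value is at most that of any feasible point of (1). A Radon point of candidates is a candidate. Our goal is a candidate with no witnesses.

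For a block $C$ and a positive integer $H$, which we call the *height*, define

$$C_H=C\cap Z^N\cap[-H,H]^N,\qquad \mathrm{rank}_H(C)=\dim\mathrm{span}(C_H).$$

If $F_i(\mathbf g)\notin P_i$, then the normal of a violated defining inequality is a witness. Hence

$$F_i(\mathbf g)\in P_i\quad\text{if and only if}\quad\mathrm{rank}_{2^\varphi}(R^N[\mathbf g])=0.\tag{5}$$

Put $\Lambda_0=2^N(N+1)^4$. Section 3 proves the following.

**Theorem 2.9** Rank Reduction: *Suppose we are given $\delta\in(0,1)$ and a list of $\ell$ pairs $(C,H)$, where each $C$ is a block defined by $S^{O(1)}$ points and $\log H\le S^{O(1)}$. In $\mathrm{poly}(m,\ell,\log\delta^{-1})\,S^{O(\log q)}$ operations we can find a candidate $\mathbf g$ such that, except with probability $\delta$, every pair satisfies*

$$\mathrm{rank}_H(C[\mathbf g])\le(\mathrm{rank}_{\Lambda_0H}(C)-1)_+.$$

Applying the theorem $N$ times in a row does not help, because a later candidate may violate inequalities that an earlier one satisfied. Section 4 uses (4) to combine $q$ candidates, each of which lowers the rank by $d$, into one that lowers it by $2d$. The heights grow in the process, so it is important that $\Lambda_0$ does not depend on $H$.

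## 3. Proof of the Rank Reduction Theorem

A block may have no volume, or its short integer points may span a smaller space than the block does. We first find coordinates on a subspace of the right dimension. In these coordinates we make the volume of $C[\mathbf g]$ so small that its short integer points cannot span the subspace.

### 3.1. Choosing Coordinates

Let $R(H)=(2^NN^2H)^N$. If $B$ is an integer matrix with independent columns and entries of magnitude at most $2^NNH$, then Cramer's rule gives

$$\|B\mathbf u\|_\infty\le H\quad\text{implies}\quad\|\mathbf u\|_\infty\le R(H).\tag{6}$$

**Proposition 3.1** *Given a block $C$ defined by $l$ points and a height $H$, we can find deterministically, in $\mathrm{poly}(S,l,\log H)$ operations, an integer $N\times r$ matrix $B$ with independent columns and entries of magnitude at most $2^NNH$ such that*

$$C_H\subset BZ^r\qquad\text{and}\qquad r\le\mathrm{rank}_{\Lambda_0H}(C).$$

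**Proof:** Start with the identity matrix $B$, and repeat the following steps.

1. Trim the lattice $BZ^r$ in the Euclidean norm with $\rho=NH$, and let the resulting vectors be the new columns of $B$. Stop if $r=0$.
2. Let $W=\{\mathbf u\in R^r\mid B\mathbf u\in C,\ \|B\mathbf u\|_\infty\le H\}$. Apply Proposition 2.4(1) with $\tau=2^{-2r^2}$ to obtain $E\supset W$. Let $\|\cdot\|_E$ be the norm whose unit ball is a translate of $E$.
3. Trim $Z^r$ in the norm $\|\cdot\|_E$ with $\rho=2$, obtaining $\mathbf d_1,\dots,\mathbf d_{r'}$. Stop if $r'=r$. Otherwise let $B\mathbf d_1,\dots,B\mathbf d_{r'}$ be the new columns of $B$.

Step 1 preserves $C_H\subset BZ^r$ and restores the bound on the entries of $B$. Step 2 is possible by (6) and Proposition 2.7. If $W$ is nonempty, then the origin is in its closure and hence in $E$. So every point of $W$ has $E$-norm at most 2, and Step 3 also preserves $C_H\subset BZ^r$. Each round but the last decreases $r$, which gives the bound on the operations.

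It remains to bound $r$ when we stop in Step 3. There $\|\mathbf d_j\|_E\le2^r$ for all $j$. So $E$ contains a translate of the convex hull of the points $\pm2^{-r}\mathbf d_j$, and

$$\mathrm{vol}(E)\ge 2^{-r^2}\,2^r/r!>\tau.$$

Therefore $W$ contains a ball of radius $(r+1)^{-3}$ in the $E$-norm, and $\Lambda_0W$ contains a ball of radius $2^N(N+1)$. Round the coordinates of its center in the basis $\mathbf d_1,\dots,\mathbf d_r$. This gives an integer point $\mathbf u_0$ within distance $r2^{r-1}$ of the center. The points $\mathbf u_0,\mathbf u_0+\mathbf d_1,\dots,\mathbf u_0+\mathbf d_r$ all lie in the ball, and they span $R^r$. Since $C$ is closed under positive scaling, their images under $B$ lie in $C_{\Lambda_0H}$. ∎

For a block $C$ and such a matrix $B$ with $r\ge1$, define

$$\mathrm{vol}_B(C)=\mathrm{vol}\{\mathbf u\in[-1,1]^r\mid B\mathbf u\in C\}.$$

### 3.2. Using One Explicit Program

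In this subsection and the next, blocks are defined by $S^{O(1)}$ points, and the matrices $B$ and the rational parameter $\tau\in(0,1)$ have $S^{O(1)}$ bits.

**Proposition 3.2** *Let $\alpha=1/(2K)$. Given a list of $\ell$ pairs $(C,B)$, we can find a candidate $\mathbf g$ in $\mathrm{poly}(m,\ell,S,\log\delta^{-1})$ operations such that, except with probability $\delta$, every pair satisfies*

$$\mathrm{vol}_B(C[\mathbf g])\le\alpha\,\mathrm{vol}_B(C)+\tau.\tag{7}$$

**Proof:** For each pair, apply Proposition 2.4(1) to $W=\{\mathbf u\in[-1,1]^r\mid B\mathbf u\in C\}$. If $\mathrm{vol}(E)\le\tau$, then (7) holds for every $\mathbf g$. Otherwise draw independent points $\hat{\mathbf u}$ by Proposition 2.4(2), with $\eta=\tau/(r^22^r)$. For each of them put $\mathbf a=B\hat{\mathbf u}$, and record the inequality (2) if $\sigma(\mathbf a)<\infty$. Use Proposition 2.3 to find an optimal solution of the relaxation formed by the inequalities recorded for all pairs, and return it.

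Fix a pair for which we sampled. For $\mathbf g\in R^n$, let $U_{\mathbf g}=\{\mathbf u\in W\mid B\mathbf u\in C[\mathbf g]\}$. This set is convex. Call $\mathbf u\in U_{\mathbf g}$ *deep* if the $2r$ points $\mathbf u\pm r\eta\,\mathbf e_j$ are all in $U_{\mathbf g}$. By convexity, $U_{\mathbf g}$ contains the cube $\mathbf u+[-\eta,\eta]^r$ around every deep point.

Each of the $2r$ conditions excludes length at most $r\eta$ from each line parallel to $\mathbf e_j$, and so excludes volume at most $r\eta2^{r-1}$. The points of $U_{\mathbf g}$ that are not deep thus have volume at most $\tau$. If $\mathbf g$ violates (7), it follows that

$$\mathrm{Prob}\{\hat{\mathbf u}\in U_{\mathbf g}\}\ge\frac{\mathrm{vol}(U_{\mathbf g})-\tau}{\mathrm{vol}(W)}-\frac\alpha2>\frac\alpha2.$$

All the sets $U_{\mathbf g}$ lie in $\{\mathbf u\in W\mid\sigma(B\mathbf u)<\infty\}$. Within that set, membership of $\mathbf u$ in $U_{\mathbf g}$ is the positivity of an affine function of $\mathbf g$. Hence the family has VC dimension at most $n+1$. By the $\epsilon$-net theorem, $\mathrm{poly}(n,\log(\ell/\delta))$ samples meet $U_{\mathbf g}$ for *every* $\mathbf g$ that violates (7), except with probability $\delta/\ell$. The returned $\mathbf g$ satisfies the recorded inequalities, so $U_{\mathbf g}$ contains no sample. A union bound over the pairs finishes the proof. ∎

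### 3.3. Squaring the Volume Ratio

We define procedures $\mathrm{Shrink}_j$, which receive a list $\mathcal L$ of pairs $(C,B)$ and return a candidate. $\mathrm{Shrink}_0$ is the procedure of Proposition 3.2.

**Procedure** $\mathrm{Shrink}_{j+1}(\mathcal L)$.

- For $t=1,\dots,q$, let $\mathbf g_t$ be the output of $\mathrm{Shrink}_j$ on the list
$$\mathcal L\ \cup\ \{(C[\mathbf g_s],B)\mid (C,B)\in\mathcal L,\ s<t\}.$$
- Return the Radon point of $\mathbf g_1,\dots,\mathbf g_q$.

Put $\alpha_j=2^{-2^j}/K$ and $\tau_j=(2K)^j\tau$.

**Proposition 3.3** *If (7) holds in all the calls to $\mathrm{Shrink}_0$, then the output $\mathbf g$ of $\mathrm{Shrink}_j(\mathcal L)$ satisfies*

$$\mathrm{vol}_B(C[\mathbf g])\le\alpha_j\,\mathrm{vol}_B(C)+\tau_j\qquad\text{for all }(C,B)\in\mathcal L.$$

**Proof:** For $j=0$ this is (7). Consider $\mathrm{Shrink}_{j+1}$ and indices $s<t$. The pair $(C,B)$ is on the list of call $s$, and $(C[\mathbf g_s],B)$ is on the list of call $t$. By induction,

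$$\mathrm{vol}_B(C[\mathbf g_s][\mathbf g_t])\le\alpha_j\bigl(\alpha_j\mathrm{vol}_B(C)+\tau_j\bigr)+\tau_j\le\alpha_j^2\,\mathrm{vol}_B(C)+2\tau_j.$$

Sum over the $K$ sets in (4), and use $K\alpha_j^2=\alpha_{j+1}$ and $2K\tau_j=\tau_{j+1}$. ∎

### 3.4. From Small Volume to Smaller Rank

We now prove Theorem 2.9. Let $\bar H$ be the largest height on the given list, and put

$$\bar R=R(\bar H),\qquad\omega=(N\bar R)^{-N}.$$

Let $J$ be the least integer with $2^{2^J}\ge2^{N+2}/\omega$, and put $\tau=\omega/(4(2K)^J)$. Since $\log\bar H\le S^{O(1)}$, we have $J=O(\log S)$, and $\tau$ has $S^{O(1)}$ bits.

For each pair $(C,H)$ compute $B$ by Proposition 3.1. If $r=0$, then $\mathrm{rank}_H(C)=0$ and the pair needs no further attention. Run $\mathrm{Shrink}_J$ on the remaining pairs $(C,B)$, and return its output $\mathbf g$.

Each level of the recursion multiplies the length of the list by at most $q$ and adds at most one defining point to a block. So there are $q^J$ calls to $\mathrm{Shrink}_0$, each on at most $\ell q^J$ pairs. We allow each call failure probability $\delta q^{-J}$. Since $q^J=S^{O(\log q)}$, the number of operations is as claimed.

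Suppose that no call fails. Since $\mathrm{vol}_B(C)\le2^N$, Proposition 3.3 gives

$$\mathrm{vol}_B(C[\mathbf g])\le2^N\alpha_J+\tau_J\le\omega/2.$$

The set $C[\mathbf g]_H$ is contained in $BZ^r$. Suppose it contained $r$ independent vectors $B\mathbf u_1,\dots,B\mathbf u_r$. The $\mathbf u_j$ are integer vectors, and $\|\mathbf u_j\|_\infty\le\bar R$ by (6). The simplex with vertices $\mathbf 0,\mathbf u_1/\bar R,\dots,\mathbf u_r/\bar R$ lies in $[-1,1]^r$, and $B$ maps its interior into $C[\mathbf g]$. Its volume is at least $1/(r!\,\bar R^r)\ge\omega$, a contradiction. Hence

$$\mathrm{rank}_H(C[\mathbf g])\le r-1\le\mathrm{rank}_{\Lambda_0H}(C)-1,$$

and Theorem 2.9 follows. ∎

## 4. Employing Rank Reduction

### 4.1. Doubling the Reduction

To use (4) with ranks we need a substitute for the subadditivity of volume. A union of sets of small rank can have large rank. This cannot happen to a set that is closed under addition, provided that the covering sets have small rank at a somewhat greater height. Put $\Gamma=N(K+1)$.

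**Proposition 4.1** *If a block $C$ is contained in a union of blocks $C^1,\dots,C^K$, then $\mathrm{rank}_H(C)\le\max_l\mathrm{rank}_{\Gamma H}(C^l)$.*

**Proof:** Let $\mathbf a_1,\dots,\mathbf a_r\in C_H$ be independent, with $r\ge1$. The $(K+1)^r$ points $\sum_j\lambda_j\mathbf a_j$ with $\lambda_j\in\{1,\dots,K+1\}$ are distinct and lie in $C_{\Gamma H}$. A subspace of dimension less than $r$ contains at most $(K+1)^{r-1}$ of them, since their coefficient vectors then satisfy a nontrivial linear equation. So $K$ such subspaces cannot contain them all, and the span of some $C^l_{\Gamma H}$ has dimension at least $r$. ∎

Put $\Lambda_{j+1}=\Gamma\Lambda_j^2$. We define procedures $\mathrm{Drop}_j$, which receive a list $\mathcal L$ of pairs $(C,H)$ and return a candidate. $\mathrm{Drop}_0$ is the procedure of Theorem 2.9.

**Procedure** $\mathrm{Drop}_{j+1}(\mathcal L)$.

- For $t=1,\dots,q$, let $\mathbf g_t$ be the output of $\mathrm{Drop}_j$ on the list
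$$\{(C,\Lambda_j\Gamma H)\mid(C,H)\in\mathcal L\}\ \cup\ \{(C[\mathbf g_s],\Gamma H)\mid(C,H)\in\mathcal L,\ s<t\}.$$
- Return the Radon point of $\mathbf g_1,\dots,\mathbf g_q$.

**Proposition 4.2** *If no call to $\mathrm{Drop}_0$ fails, then the output $\mathbf g$ of $\mathrm{Drop}_j(\mathcal L)$ satisfies*

$$\mathrm{rank}_H(C[\mathbf g])\le(\mathrm{rank}_{\Lambda_jH}(C)-2^j)_+\qquad\text{for all }(C,H)\in\mathcal L.$$

**Proof:** For $j=0$ this is Theorem 2.9. In $\mathrm{Drop}_{j+1}$, fix $s<t$, and apply the induction hypothesis first to call $t$ and then to call $s$:

$$\begin{aligned}
\mathrm{rank}_{\Gamma H}(C[\mathbf g_s][\mathbf g_t])&\le(\mathrm{rank}_{\Lambda_j\Gamma H}(C[\mathbf g_s])-2^j)_+\\
&\le(\mathrm{rank}_{\Lambda_j^2\Gamma H}(C)-2^{j+1})_+.
\end{aligned}$$

The claim follows from (4) and Proposition 4.1. ∎

### 4.2. The Algorithm

Let $I=\lceil\log N\rceil$. A *trial* runs $\mathrm{Drop}_I$ on the list that has one pair $(R^N,2^\varphi)$ for each of the $m$ constraints. Each call to $\mathrm{Drop}_0$ is allowed failure probability $q^{-I}/2$. The trial then tests its output $\mathbf g$ by applying Proposition 3.1, with $H=2^\varphi$, to the block $R^N[\mathbf g]$ of each constraint. It accepts if $r=0$ every time. We repeat trials until one accepts or meets an infeasible relaxation.

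**Correctness.** If $F_i(\mathbf g)\in P_i$, the tested block is empty, so $r=0$. Otherwise $r\ge1$ by (5). Thus the test is exact. An accepted $\mathbf g$ is a feasible candidate, and is therefore optimal.

Moreover, $\mathbf g$ is a convex combination of optimal solutions of relaxations. The largest of their values is at least $\mathbf c\cdot\mathbf g$ and at most the optimum of (1), so it equals the optimum. We return that relaxation with $\mathbf g$.

**Number of operations.** We have $\Gamma\Lambda_j=(\Gamma\Lambda_0)^{2^j}$ and $2^I<2N$. By downward induction on $j$, every height $H$ passed to $\mathrm{Drop}_j$ satisfies $\Lambda_jH\le\Lambda_I2^\varphi$. Hence

$$\log H\le\varphi+2N\log(\Gamma\Lambda_0)\le S^{O(1)}.$$

A block passed to $\mathrm{Drop}_0$ is defined by at most $I$ points, so Theorem 2.9 applies. A trial makes $q^I$ calls to $\mathrm{Drop}_0$, each on at most $mq^I$ pairs. It therefore uses $m^{O(1)}S^{O(\log q)}$ operations, whatever the coin tosses. All oracle queries arise from Proposition 2.4 and have $S^{O(1)}$ bits.

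With probability at least $1/2$ no call fails. In that case either the trial meets an infeasible relaxation, or Proposition 4.2 with $2^I\ge N$ and (5) show that it accepts. The expected number of trials is at most 2.

### 4.3. Unbounded Programs

It remains to remove assumption (3), which holds trivially when the objective is zero. Let $\Phi_i$ be the linear part of $F_i$, and let $P_i'$ be the recession cone of $P_i$. This cone is $\varphi$-combinatorial. An oracle for it returns $\mathbf 0$ when the oracle for $P_i$ returns a maximizer, and returns the same direction otherwise. First run the algorithm, with zero objective, on

$$A\mathbf d\le\mathbf 0,\qquad\mathbf c\cdot\mathbf d\le-1,\qquad\Phi_i\mathbf d\in P_i'\quad(i=1,\dots,m).$$

If this system is feasible, then (1) is either infeasible or unbounded. A run on (1) with zero objective tells which.

Otherwise we obtain an infeasible relaxation. Its added inequalities have the form $\mathbf a\cdot\Phi_i\mathbf d\le0$, where $\sigma_i(\mathbf a)<\infty$. Append the corresponding inequalities (2) to $A\mathbf g\le\mathbf b$. The feasible set of (1) is unchanged, and (3) now holds. There are $m^{O(1)}S^{O(\log q)}$ new rows, so the bound on the operations keeps its form. The proof of Theorem 2.2 is complete. ∎

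## 5. Side Constraints and Noisy Structured Perceptrons

We use the equivalence of separation and optimization [12, Theorem 6.4.9]. For a rational polyhedron with a known bound on the length of its inequalities, a separation oracle yields an optimization oracle in oracle-polynomial time.

### 5.1. Real side constraints

**Corollary 5.1** *Let $P\subset R^N$ be a nonempty polytope whose vertices are rational vectors of length at most $\varphi$ bits. Suppose an oracle returns an optimal vertex for any rational objective. For any real $\mathbf c$, $\mathbf b$, and $k\times N$ matrix $M$, the program*

$$\text{minimize }\mathbf c\cdot\mathbf z\quad\text{subject to}\quad M\mathbf z\le\mathbf b,\quad\mathbf z\in P\tag{8}$$

*can be solved exactly in an expected $(k+N+\varphi)^{O(\log(k+2))}$ operations.*

**Proof:** Let $Q=\{(\mathbf u,t)\mid t\le\mathbf u\cdot\mathbf v\text{ for every vertex }\mathbf v\text{ of }P\}$. Clearing denominators shows that this cone is $\mathrm{poly}(N,\varphi)$-combinatorial. The given oracle separates rational points from $Q$, so $Q$ has an optimization oracle. Apply Theorem 2.2 to the following program in $k+1$ variables:

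$$\text{maximize }t-\lambda\cdot\mathbf b\quad\text{subject to}\quad\lambda\ge\mathbf 0,\quad(\mathbf c+M^T\lambda,\ t)\in Q.$$

It is feasible, and it is the dual of (8) when $\mathbf z$ is written as a convex combination of vertices. If it is unbounded, then (8) is infeasible.

Otherwise we obtain a relaxation with the same optimal value. Every nonzero linear function that is bounded above on $Q$ is a positive multiple of $t-\mathbf u\cdot\mathbf v$ for some $\mathbf v\in P$, and its maximum is 0. So the inequalities of the relaxation read $t\le(\mathbf c+M^T\lambda)\cdot\mathbf v_j$ for known points $\mathbf v_j\in P$. By duality, replacing $P$ in (8) by the convex hull of the $\mathbf v_j$ does not change the optimal value. Proposition 2.3 solves this explicit program. ∎

For example, the corollary finds a cheapest probability distribution over the perfect matchings of a graph, subject to $k$ real budget constraints that must hold in expectation.

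### 5.2. Submodular constraints

Theorem 2.2 also applies to polyhedra that are not rational. Let $f$ be a real-valued submodular function on the subsets of $\{1,\dots,N\}$, with $f(\emptyset)=0$, given by a value oracle. The polyhedron

$$\Bigl\{\mathbf z\ \Big|\ \sum_{j\in T}z_j\le f(T)\text{ for all }T\Bigr\}$$

is 1-combinatorial, and the greedy algorithm is an optimization oracle for it [12, Section 10.2]. So (1) with $m$ such polyhedra can be solved in an expected $m^{O(1)}(n+N)^{O(\log(n+2))}$ operations, whatever the values of the functions. The case $n=m=1$ is the line search problem, for which Nagano [19] gave a strongly polynomial algorithm.

### 5.3. Structured perceptrons with sign noise

Let $Y\subset\{0,1\}^N$ be a set of at least two labels, such as the perfect matchings of a graph. We assume an oracle that maximizes a rational linear function over $Y$. An example is a pair $(X,\mathbf y)$, where $X$ is a rational $N\times n$ matrix and $\mathbf y\in Y$. A vector $\mathbf g$ is *correct* on it if $\mathbf y$ is the unique maximizer of $\mathbf y'\cdot X\mathbf g$ over $\mathbf y'\in Y$.

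Let $\chi$ be any distribution of examples on all of which some vector $\mathbf h$ is correct. Under *sign noise* of known level $\Delta<1/2$, the matrix of each example is independently negated with probability $\Delta$. For $N=1$, $Y=\{0,1\}$, and $\mathbf y=1$, this is the problem of [5]. In general, one example stands for exponentially many inequalities.

**Corollary 5.2** *From noisy examples we can find, with probability at least $1-\delta$, a vector $\mathbf g$ that is correct on a $1-\epsilon$ fraction of $\chi$. The number of examples is polynomial in $n$, $N$, $\epsilon^{-1}$, $\delta^{-1}$, and $(1-2\Delta)^{-1}$. The expected number of operations is*

$$\mathrm{poly}\bigl(\epsilon^{-1},\delta^{-1},(1-2\Delta)^{-1}\bigr)\,(n+N)^{O(\log(n+2))},$$

*regardless of the length of the entries of the examples.*

**Proof:** We use [9, Theorem 1.8], counting its arithmetic operations as they are counted there. For any distribution labeled by a halfspace with random classification noise $\Delta$, it finds with high probability a hypothesis $f$ whose error on the noisy labels is at most $\Delta+\gamma$. It uses $\mathrm{poly}(n/\gamma)$ samples and operations, and $f$ can be evaluated within the same bound. Such an $f$ disagrees with the halfspace with probability at most $\gamma/(1-2\Delta)$. By repetition and validation we make the failure probability at most $\delta/3$.

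First we remove the noise. Calling the oracle on the vectors $\pm\mathbf e_j$ gives two distinct labels. For each $\mathbf y$, let $\bar{\mathbf y}$ be the first of the two that differs from $\mathbf y$. From a noisy example $(\tilde X,\mathbf y)$ and a uniform sign $\zeta$, form the point

$$\mathbf x=\zeta\tilde X^T(\mathbf y-\bar{\mathbf y})$$

with label $\zeta$. The sign of $\mathbf h\cdot\mathbf x$ differs from $\zeta$ exactly when the matrix was negated, and this event is independent of $\mathbf x$. So the cited theorem applies. On a fresh example, the matrix $\zeta f(\mathbf x)\tilde X$ equals the original matrix, except with probability $\gamma/(1-2\Delta)$. With $\gamma=\delta(1-2\Delta)/(3m_0)$, we recover $m_0$ independent examples from $\chi$, except with probability $\delta/3$.

Next we fit these examples. Let

$$Q_{\mathbf y}=\{\mathbf z\mid(\mathbf y'-\mathbf y)\cdot\mathbf z\le0\text{ for all }\mathbf y'\in Y\}.$$

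This cone is 1-combinatorial, and the oracle for $Y$ separates from it. For each recovered example impose the $2N$ constraints $X\mathbf g\pm\mathbf e_j\in Q_{\mathbf y}$. Together they say that $(\mathbf y-\mathbf y')\cdot X\mathbf g\ge1$ for all $\mathbf y'\ne\mathbf y$. A large multiple of $\mathbf h$ satisfies all of them, so Theorem 2.2 finds a $\mathbf g$ that is correct on all $m_0$ examples.

Finally, correctness on $d$ examples is determined by the signs of at most $d2^N$ linear forms in $\mathbf g$. These have $(d2^N)^{O(n)}$ sign patterns, so the VC dimension of the error sets is $O(nN)$. By the $\epsilon$-net theorem, $m_0=O(\epsilon^{-1}(nN\log(2/\epsilon)+\log(3/\delta)))$ examples give error at most $\epsilon$, except with probability $\delta/3$. ∎

## 6. Summary and relation to previous work

The algorithm keeps two kinds of computation apart. Vectors $\mathbf g$ are never rounded, and are produced only by explicit programs and Radon points. The Ellipsoid algorithm, sampling, and lattice reduction act only on witnesses. There a fixed precision suffices, because the witnesses that must be excluded are short integer vectors. Proposition 2.3 is used only as a subroutine.

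The ingredients have earlier sources. Solving a random sample of the constraints and examining the violated ones is Clarkson's method [3]. His iterative algorithm doubles the weight of a constraint whenever it is violated. We do not know how to sample from those weights in the present setting, since they are far from log-concave. Our recursion samples only from intersections of $O(\log S)$ witness cones, which are convex.

Squaring an error rate by recursively training on the errors of earlier hypotheses is the idea of Schapire's first boosting algorithm [22]. A majority vote would not be a point of $R^n$, so we replace it by a Radon point. Iterated Radon points were introduced by Clarkson, Eppstein, Miller, Sturtivant, and Teng [4] to approximate centerpoints. Kamp, Boley, Missura, and Gärtner [15] used them to square the failure probability of independently trained hypotheses.

Passing from a thin ellipsoid to a lattice of smaller rank, as in Proposition 3.1, goes back to Lenstra [17] and to Grötschel, Lovász, and Schrijver [12]; see also Jiang [14]. What we add is the use of the recursion on cones of witnesses, and its extension from volume to lattice rank. The extension is what turns an exponentially small error into an exact solution.

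## 7. Discussion

**Polynomially many operations.** Each level of our recursions makes $n+2$ calls, since a Radon point needs that many inputs. This is the only source of the super-polynomial factor. We leave open whether (1) has a strongly polynomial algorithm.

**Randomness.** The algorithm of Theorem 2.2 tosses coins only in Proposition 3.2. A deterministic way to choose the inequalities there would make it deterministic.

**Weaker oracles.** For rational polyhedra a separation oracle suffices, by [12]. For polyhedra with real right-hand sides we need an optimization oracle, in order to evaluate $\sigma$. Our theorem also does not cover non-explicit systems whose normals have no integer structure, such as the system of all valid witnesses in [5]. It would be interesting to know how much structure is necessary.

**Other noise models.** Corollary 5.2 treats sign noise, which can be removed one example at a time. We do not know a bound independent of the data when a noisy label is a uniformly random element of $Y$.
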